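# Exact Promotion Planning under Budget Rules: Quasi-Polynomial Time for Additive Demand with Convex Lags

Claude

*Autonomous unpublished manuscript*

A price promotion raises sales now and depresses them later, and retailers cap the number of promotions an item may receive. Cohen, Leung, Panchamgam, Perakis and Smith (2017) formulated the resulting Promotion Optimization Problem (POP) and approximated it by a linear program. We ask how hard it is to solve exactly. We consider one item whose additive demand depends arbitrarily on the date and the current price, and linearly on past prices. The lag coefficients are nonnegative, non-increasing and convex over a memory of any length. With a promotion limit, or any fixed number of linear budget rules, and with no rule separating promotions, we compute an optimal plan in time $\exp(O(\log^{11}N))$ times a polynomial in the input length. Here $N$ bounds the horizon and the integer discounts, lag coefficients and budget coefficients. Under the Exponential Time Hypothesis (ETH), time $N^{o(\log N)}$ is impossible, even with two prices and the promotion limit alone. Under ETH, therefore, this problem with these integers written in unary is neither polynomially solvable nor NP-hard. It becomes strongly NP-hard if convexity is dropped or if a separation rule is imposed.

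*Key words:* Promotion Optimization, Dynamic Pricing, Supermodular Maximization, Quasi-Polynomial Algorithms

## 1. Introduction

Shoppers who stock up during a promotion buy less in the following weeks. A retailer must therefore choose the dates and depths of its promotions jointly. It must also respect business rules, the most basic of which limits the number of promotions in a season.

Cohen et al. (2017) model this task as a nonlinear integer program, the POP. They replace its objective by the sum of the effects of single promotions and solve the resulting linear program (LP). Their guarantees weaken as promotions interact more strongly, which happens when consumer memory is long and promotions may be close together. For additive demand they prove that profit is supermodular. They observe that unconstrained supermodular maximization is tractable, and that this gives no assurance once business rules are present.

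This leaves a basic question: does the promotion limit make the additive problem intractable? Enumerating plans takes time exponential in the limit, and dynamic programming over price histories takes time exponential in the memory. Attaching a Lagrange multiplier to the limit preserves supermodularity, but can leave a duality gap.

We show that the answer depends on how demand recovers after a promotion. If the dip is only known to fade, the problem is strongly NP-hard. If recovery slows down over the memory window, the problem with polynomially bounded data lies, under ETH, strictly between polynomial time and NP-hardness. This second class contains the three lag shapes that Cohen et al. use for additive demand: geometric, linearly decreasing and constant.

### Contributions

All results concern one item with additive demand that is linear in past prices.

- *We give an exact quasi-polynomial algorithm for convex lags without a separation rule.* It allows any seasonality, any response to the current price, any memory length and any fixed number of budget rules. Its running time is quasi-polynomial in the horizon and in the magnitudes of the integer discounts, lags and budget coefficients (Theorem 1).

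- *We prove a stability property of optimal plans in this setting.* Each memory window splits into polylogarithmically many pieces. Within a piece, a budget-preserving change can strongly affect other pieces only if it is costly in the piece itself (Proposition 2).

- *We show that superpolynomial time is necessary.* Under ETH, two prices and the promotion limit already exclude time $T^{o(\log T)}$ for a horizon of $T$ periods (Theorem 2, part 1).

- *We show that neither convexity nor the absence of separation can be dropped.* In either case the problem becomes strongly NP-hard (Theorem 2, parts 2 and 3).

These results classify the problem's complexity. The algorithm is not a practical replacement for the LP.

## 2. Literature review

We draw on work in promotion planning, in constrained quadratic optimization and in algorithm design.

Our model is the additive model of Cohen et al. (2017), and the quadratic form (2) below is their decomposition of profit into the LP objective and an error term. Cohen et al. (2020) solve single-item pricing by a dynamic program that is exponential in the memory, and prove NP-hardness for general demand with long memory. Cohen et al. (2021) study several items. Efficient methods are known when the price history has a short summary, as in the reference price model of Chen et al. (2017) and the peak-end model of Cohen-Hillel et al. (2023). General convex lags provide no such summary. We know of no earlier exact algorithm for them that is subexponential when both the memory and the limit are proportional to the horizon.

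Without constraints, supermodular maximization takes polynomial time (Schrijver 2000). With a cardinality constraint, the quadratic case contains the clique problem. With two prices and constant lags, the POP is a vertex-weighted densest $k$-subgraph problem on a unit interval graph. That line of work goes back to Corneil and Perl (1984); see Nonner (2016) and Alimi et al. (2026) for approximation schemes. Constant lags are only a boundary case here. Our subject is graded lags, where a strong short lag can bind periods into runs that move as a unit. The promotion limit then acts as a subset-sum constraint, and both our algorithm and our lower bounds turn on this effect.

Several of our tools are standard. Writing a convex profile as a mixture of triangles is the idea behind the criterion of Pólya (1949). Our pigeonhole argument on subset sums is of the kind used by Eisenbrand and Shmonin (2006). Guessing a little information in order to linearize a quadratic objective follows Arora et al. (1999), and our geometric rounding resembles that of Datar et al. (2002). The reductions use sets with distinct differences (Erdős and Turán 1941). The new ingredients are the stability property and its use to turn approximate linearization into exact optimization.

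Section 3 presents the model and Section 4 reformulates it. Section 5 gives the algorithm, Section 6 gives the lower bounds, and Section 7 concludes. The remaining proofs appear in the Appendices.

## 3. Model and Assumptions

We use the following notation:

- $T$ - Number of periods.
- $M$ - Memory, with $1\le M\le T$.
- $q^0>q^1>\dots>q^K$ - Price ladder, where $q^0$ is the regular price.
- $c_t$ - Unit cost in period $t$.
- $x_t=q^0-p_t$ - Discount in period $t$, where $p_t$ is the price charged.
- $X_t$ - Set of discounts allowed in period $t$.

Demand in period $t$ is
$$d_t=f_t(p_t)-\sum_{k=1}^M\beta_kx_{t-k}. \tag{1}$$
The functions $f_t$ are arbitrary and are given as tables of rationals. We set $\beta_k=0$ for $k>M$. We also set $x_t=0$ outside the horizon, since the effect of earlier prices can be included in $f_t$. With two prices, every additive demand function has the form (1).

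### 3.1. Business Rules

1. *Budget rules.* There are $R\ge1$ constraints $\sum_t a_t^r(x_t)\le L_r$, with arbitrary integer-valued functions $a_t^r$. The *promotion limit* is the rule $\sum_t\mathbf 1[x_t>0]\le L$. Other examples are a cap on deep discounts and a cap on promotions in one quarter.

2. *Separation.* Successive promotions must have at least $S$ regular-price periods between them. We take $S=0$ except in part 3 of Theorem 2.

### 3.2. Assumptions

**ASSUMPTION 1.**

1. *The dip fades: $\beta_1\ge\beta_2\ge\dots\ge\beta_M\ge0$.*
2. *The lags are convex within the memory: $\beta_{k-1}-\beta_k\ge\beta_k-\beta_{k+1}$ for $1<k<M$.*

Part 1 is the assumption of Cohen et al. (2017), specialized to (1). Part 2 is ours. It places no condition on the final drop from $\beta_M$ to zero.

Unless stated otherwise, discounts and lags are integers, as can be arranged by a choice of units. We let $N\ge2$ be an integer upper bound on $T$, on $\beta_1$, on every discount and on every $|a_t^r(x)|$, and we write $\Lambda=\log_2N$. The values of $f_t$ and $c_t$ need not be bounded by $N$.

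## 4. Problem Formulation

Expanding the profit $\sum_t(p_t-c_t)d_t$ gives
$$\sum_t b_t(x_t)+\sum_{s<t}\beta_{t-s}x_sx_t, \tag{2}$$
where
$$b_t(x)=(q^0-c_t-x)f_t(q^0-x)-x\sum_{k=1}^{T-t}\beta_k(q^0-c_{t+k}).$$
The POP maximizes (2) subject to the business rules. The LP approximation keeps only the first sum.

An *interval* is a set of consecutive periods. For vectors $x$ and $y$, write
$$x(I)=\sum_{t\in I}x_t,\qquad W(x,y)=\sum_{|s-t|\le M}x_sy_t .$$
We work with the following problem, which is suited to recursion:
$$\begin{aligned}\max\quad&F(x)=\sum_tu_t(x_t)+\sum_I\omega_I\,x(I)^2+\kappa W(x,x)\\ \text{s.t.}\quad&\sum_ta_t(x_t)=\alpha,\qquad x_t\in X_t\quad\forall t.\end{aligned}\tag{QP}$$
Here $I$ ranges over intervals of at most $M$ periods, and the functions $u_t$ take arbitrary rational values. The weights $\omega_I$ and $\kappa$ are nonnegative integers whose total is at most $2N^2$. The vector $a_t(x)=(a_t^1(x),\dots,a_t^R(x),x)$ records the budgets used and, in its last coordinate, the discount itself.

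**PROPOSITION 1.** *Under Assumption 1 and with $S=0$, the POP reduces to at most $(2N^2+1)^{R+1}$ instances of (QP).*

*Proof.* Let $\kappa=\beta_M$. Put $\tilde\beta_k=\beta_k-\kappa$ for $k\le M$ and $\tilde\beta_k=0$ for $k>M$. For $2\le l\le M$, let $w_l=\tilde\beta_{l-1}-2\tilde\beta_l+\tilde\beta_{l+1}$. This number is nonnegative, by convexity if $l<M$ and by monotonicity if $l=M$. Moreover,
$$\tilde\beta_k=\sum_{l=2}^M w_l\max\{l-k,0\}\qquad(k\ge1),$$
because both sides vanish for $k\ge M$ and have the same second differences.

Two integers at distance $k$ lie together in exactly $\max\{l-k,0\}$ intervals of $l$ integers. Give weight $w_l$ to each interval of $l$ integers that meets the horizon. Intersect these intervals with the horizon, and add the weights of those that coincide. For suitable $u_t$, twice the expression (2) now equals $F(x)$. Since $\sum_lw_l\le\tilde\beta_1$, the weights total at most $2T\tilde\beta_1+\kappa\le2N^2$.

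It remains to try every integer vector $\alpha\in[-N^2,N^2]^{R+1}$ that satisfies the budget rules. $\square$

## 5. Exact Algorithm

**THEOREM 1.** *Consider the POP with demand (1), Assumption 1, $R$ budget rules and $S=0$. Suppose that the horizon and the integer discounts, lags and budget coefficients are bounded by $N$. A deterministic algorithm finds an optimal plan, or reports infeasibility, in time*
$$\exp\big(O(R^3\log^{11}N)\big)$$
*times a polynomial in the input length.*

The algorithm cuts the horizon into cells and linearizes the interactions between cells at an estimate of the optimum. It solves the cells recursively, improves the estimate by a short guess, and repeats. We show that some sequence of guesses halves the error in every round.

### 5.1. Notation

Fix a feasible instance of (QP). Let $Q$ be a common denominator of the values of the $u_t$, and add $x_t(N+1)^{-t}/Q$ to each $u_t(x_t)$. The total added is less than $1/Q$ and differs between any two plans. We may therefore assume that the optimum $x^*$ is unique.

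Append dummy periods, with $X_t=\{0\}$, $u_t=0$ and $a_t=0$, so that the horizon divides into *blocks* of $M$ consecutive periods. The objective couples only equal or adjacent blocks. Define
$$m=\lfloor(R+1)\log_2(4N^2+1)\rfloor+1,\qquad C=8m,\qquad\varepsilon=\frac1{26C}.$$
Thus $m=O(R\Lambda)$.

*Moves.* A *move* is a vector $\sigma$ with $x_t^*+\sigma_t\in X_t$ for all $t$. We write $|\sigma|$ for its vector of absolute values, and $\|\sigma\|=\sum_t|\sigma_t|\le N^2$. Let
$$a(\sigma)=\sum_t\big[a_t(x^*_t+\sigma_t)-a_t(x_t^*)\big],$$
$$\mu(\sigma)=\sum_t\big[u_t(x_t^*)-u_t(x_t^*+\sigma_t)\big]-2\sum_I\omega_Ix^*(I)\sigma(I)-2\kappa W(x^*,\sigma).$$
Both $a$ and $\mu$ are additive over moves with disjoint supports.

A move is *balanced* if $a(\sigma)=0$. Its entries then sum to zero. Expanding $F(x^*+\sigma)\le F(x^*)$ shows that every balanced move satisfies
$$\sum_I\omega_I\sigma(I)^2+\kappa W(\sigma,\sigma)\le\mu(\sigma), \tag{3}$$
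with strict inequality unless $\sigma=0$. If a balanced move is supported in one block, then $W(\sigma,\sigma)=(\sum_t\sigma_t)^2=0$.

*Stability.* An interval $I$ *straddles* an interval $J$ if they meet and neither contains the other. Let $J$ lie within a block, and let $\sigma$ be a balanced move supported on $J$. Define its *loss* and its *exposure* by
$$\lambda_J(\sigma)=\mu(\sigma)-\sum_{I\subseteq J}\omega_I\sigma(I)^2,\qquad E_J(\sigma)=\sum_{I\text{ straddles }J}\omega_I\,\big(|\sigma|(I)\big)^2 .$$
By (3), the loss is nonnegative and vanishes only for $\sigma=0$. We call $J$ *stable* if all balanced moves $\sigma$ on $J$ and $\sigma'$ on $J+M$ satisfy
$$E_J(\sigma)\le C\lambda_J(\sigma), \tag{4}$$
$$\kappa\|\sigma\|\,\|\sigma'\|\le C\big(\lambda_J(\sigma)+\lambda_{J+M}(\sigma')\big). \tag{5}$$
Condition (5) is omitted in the last block.

*Cells.* A *grid* on a set of consecutive blocks partitions each of them into intervals, called *cells*, in the same way up to translation by $M$. Given a cell $J$, a target $\alpha_J$ and an integer vector $z$ called the *estimate*, the *cell problem* is
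$$\max_y\ \sum_{t\in J}u_t(y_t)+\sum_{I\subseteq J}\omega_Iy(I)^2+2\sum_{I\not\subseteq J}\omega_Iz(I)y(I)+2\kappa W(z,y). \tag{6}$$
The maximum is over vectors $y$ supported on $J$, with $y_t\in X_t$ for $t\in J$ and $\sum_{t\in J}a_t(y_t)=\alpha_J$. The last two terms are linear in $y$, and involve $z$ only on the block of $J$ and its neighbors. Hence (6) is an instance of (QP) with horizon and memory $|J|$, with $\kappa=0$, and with the same $N$ and $R$.

The *correct target* of $J$ is $\sum_{t\in J}a_t(x_t^*)$. If a plan $y$ meets the correct targets on all cells of block $i$, its loss on that block is
$$\Phi_i(y)=\sum_{J\text{ in block }i}\lambda_J\big((y-x^*)|_J\big).$$

Finally, a *correction* for a cell is an integer vector supported on that cell with at most $2+2\log_{1+\varepsilon}(N^2)=O(R\Lambda^2)$ nonzero entries, each at most $N^2$ in absolute value.

### 5.2. Proof of Optimality

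*Proof of Theorem 1.* By Proposition 1 it suffices to solve (QP). If $T=1$, we enumerate. Otherwise, let $n_0=\lceil\log_2(4N^6)\rceil+1$. For each block $i$, we build a list of candidate plans by running the following procedure with every possible sequence of guesses.

1. Guess a grid on the blocks within distance $n_0$ of block $i$. It has $O(R^2\Lambda^5)$ cells per block, each with at most $\lceil M/2\rceil$ periods. Guess a target for every cell.
2. Solve all cell problems recursively with $z=0$, and call the combined solution $y$. Abandon the guess if a cell problem is infeasible.
3. For $j=1,\dots,n_0$, guess a correction $\hat\sigma_H$ for every cell $H$ and set $z=y-\sum_H\hat\sigma_H$. On the blocks within distance $n_0-j$ of block $i$, solve the cell problems recursively with this $z$ and replace $y$ by their solutions.
4. Add the restriction of $y$ to block $i$ to the list.

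We then choose one candidate per block by dynamic programming. The state consists of the block, its candidate and the running sum of the vectors $a_t(x_t)$. Since only adjacent blocks interact, this finds the best feasible combination of candidates, or shows that there is none.

*Correctness.* By induction on the horizon, the recursive calls are exact. It suffices to show that the list of block $i$ contains the restriction of $x^*$.

Apply Proposition 2 below to each block within distance $n_0$ of block $i$. Superimpose these $O(\Lambda)$ partitions modulo $M$, and add a cut in the middle of the block. This gives a grid allowed in Step 1, all of whose cells are stable. Consider the run that guesses this grid, the correct targets and the corrections of Proposition 3 below.

After Step 2, each block of the grid has loss at most $4N^6$. After round $j$, each block within distance $n_0-j$ has loss at most $\lfloor4N^6/2^j\rfloor$. After round $n_0$, block $i$ has loss zero, so $y=x^*$ on it.

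*Running time.* There are $O(R^2\Lambda^6)$ cells. The endpoints and target of a cell take $O(R\Lambda)$ bits, and each of its $O(\Lambda)$ corrections takes $O(R\Lambda^3)$ bits. A sequence of guesses therefore takes $O(R^3\Lambda^{10})$ bits. The number of recursive calls and the size of the dynamic program are both $\exp(O(R^3\Lambda^{10}))$.

Each level of recursion halves the horizon, up to rounding, so the depth is $O(\Lambda)$. Each level changes the $u_t$ only by the tie-breaking terms and by integer linear terms. All encoding lengths thus stay polynomial in $N$ and the input length. The stated bound follows. $\square$

The proof used the next two results.

**PROPOSITION 2 (Few unstable intervals).** *Every block can be partitioned into $O(R^2\Lambda^4)$ intervals, all of whose subintervals are stable.*

The proof is in Appendix A. A balanced move deepens some discounts and reduces others. Given $m$ such moves on disjoint intervals, we can keep only the deepening parts of some and only the reducing parts of others, and still meet every budget exactly. If the moves were all cheap and highly exposed, such a regrouping would improve on $x^*$.

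**PROPOSITION 3 (Contraction).** *Consider a grid with stable cells and correct targets. Let $y'$ solve the cell problems of block $i$ with estimate $z$.*

1. *If $z=0$, then $\Phi_i(y')\le4N^6$.*
2. *Suppose that the grid covers block $i$ and its neighbors, and that on each of these blocks $y$ meets the correct targets and has loss at most $\Phi$. There are corrections $\hat\sigma_H$, each depending only on $(y-x^*)|_H$, such that $z=y-\sum_H\hat\sigma_H$ gives $\Phi_i(y')\le\lfloor\Phi/2\rfloor$.*

The proof is in Appendix B.

Lags that are not small integers can be handled to any prescribed accuracy. This includes the geometric lags of the symmetric reference price model of Fibich et al. (2003).

**COROLLARY 1.** *In the setting of Theorem 1, allow rational lags with $\beta_1\le N$. For $0<\eta\le1$, a feasible plan within an additive $\eta$ of the optimal profit can be found in time $\exp(O(R^3\log^{11}(N/\eta)))$ times a polynomial in the input length.*

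*Proof.* Let $\delta=1/\lceil N^6/\eta\rceil$. In the proof of Proposition 1, round $\kappa$ and each $w_l$ down to a multiple of $\delta$, keeping the functions $b_t$ fixed. Each lag falls by at most $\delta T^2$, so the value (2) of each plan falls by at most $\delta N^6\le\eta$. Multiply the objective by $1/\delta$ and apply the algorithm. $\square$

## 6. Hardness Results

ETH states that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$. It implies that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001). NP-hardness below refers to polynomial-time Turing reductions.

**THEOREM 2.** *Consider the POP with demand (1), two prices, zero costs, nonnegative demand, and integer data bounded by a polynomial in $T$.*

1. *With Assumption 1, $S=0$ and only the promotion limit, no algorithm solves it in time $T^{o(\log T)}$ unless ETH fails.*
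2. *With only part 1 of Assumption 1, $S=0$ and only the promotion limit, it is NP-hard.*
3. *With Assumption 1, any fixed $S\ge1$ and no budget rule, it is NP-hard.*

The proof is in Appendix C. In part 1, the binary digits of the promotion limit force logarithmically many separate choices, each among polynomially many dates. The pigeonhole argument behind Proposition 2 takes effect at the same logarithmic threshold.

**COROLLARY 2.** *Consider deciding whether a given profit is attainable under demand (1), Assumption 1, $S=0$ and a promotion limit, with discounts and lags written in unary. This problem belongs to NP. Under ETH, it is neither in P nor NP-hard.*

*Proof.* A plan is a certificate. The reduction for part 1 of Theorem 2 only compares optimal profits with known thresholds, so the problem is not in P. If it were NP-hard, Theorem 1 would solve 3-SAT in quasi-polynomial time, contradicting ETH. $\square$

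## 7. Conclusions

For additive demand that is linear in past prices, the difficulty of a promotion limit depends on the shape of the lags. Fading alone allows strong NP-hardness. Convex fading permits exact optimization in quasi-polynomial time for polynomially bounded data, however long the memory, and under ETH polynomial time is impossible. A separation rule restores NP-hardness, although it improves the guarantee of the LP approximation.

Our upper and lower bounds have exponents $\log^{11}N$ and $\log^2N$, and we have not closed this gap. We also leave open whether the dependence on the magnitude of the lags can be removed, and whether the algorithm extends to nonlinear past-price effects with three or more prices.

## Appendix A: Proof of Proposition 2

**LEMMA 1 (Regrouping).** *Let $\sigma_1,\dots,\sigma_m$ be balanced moves on disjoint intervals $J_1,\dots,J_m$ of one block. There are a nonempty set $A\subseteq\{1,\dots,m\}$, signs $\tau_j=\pm1$ and balanced moves $\rho,\bar\rho$ such that*
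$$\rho+\bar\rho=\sum_{j\in A}\sigma_j,\qquad\rho-\bar\rho=\sum_{j\in A}\tau_j|\sigma_j|,$$
$$\mu(\rho)+\mu(\bar\rho)-\sum_{j\in A}\sum_{I\subseteq J_j}\omega_I\big(\rho(I)^2+\bar\rho(I)^2\big)\le\sum_{j\in A}\lambda_{J_j}(\sigma_j). \tag{7}$$

*Proof.* Let $\sigma_j^+=\max\{\sigma_j,0\}$ and $\sigma_j^-=\min\{\sigma_j,0\}$, taken entrywise. These are moves with disjoint supports, and $a(\sigma_j^-)=-a(\sigma_j^+)$.

Every subset sum of the vectors $a(\sigma_j^+)$ is an integer point of $[-2N^2,2N^2]^{R+1}$. Since $2^m>(4N^2+1)^{R+1}$, two different subsets have the same sum. Deleting their common elements gives disjoint sets $A_1,A_2$, not both empty, with equal sums. Let $A=A_1\cup A_2$ and
$$\rho=\sum_{j\in A_1}\sigma_j^++\sum_{j\in A_2}\sigma_j^-,\qquad\bar\rho=\sum_{j\in A_1}\sigma_j^-+\sum_{j\in A_2}\sigma_j^+.$$
Both moves are balanced. The two identities hold with $\tau_j=1$ on $A_1$ and $\tau_j=-1$ on $A_2$.

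Additivity gives $\mu(\rho)+\mu(\bar\rho)=\sum_{j\in A}\mu(\sigma_j)$. For $j\in A$ and $I\subseteq J_j$, we have $\sigma_j^+(I)\sigma_j^-(I)\le0$, and hence
$$\rho(I)^2+\bar\rho(I)^2=\sigma_j^+(I)^2+\sigma_j^-(I)^2\ge\sigma_j(I)^2.$$
This proves (7). $\square$

Fix a block. We bound the number of disjoint intervals that violate each stability condition, and then construct the partition. Intervals are indexed from left to right.

**Step 1: At most $O(m\Lambda)$ disjoint intervals violate (4).**

Choose a violating move $\sigma_j$ on each interval $J_j$ of a disjoint family. Its exposure is an integer between $1$ and $2N^6$. The exposure is the sum of a left part and a right part, according to the side on which the straddling interval leaves $J_j$.

Classify the intervals by the power of two $e$ with $e\le E_{J_j}(\sigma_j)<2e$, and by a side that contributes at least half of the exposure. There are $O(\Lambda)$ classes. Suppose that one class has $m$ members. We treat the left side; for the right side, replace $\min A$ by $\max A$ below.

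Apply Lemma 1 to these members. Add (3) for $\rho$ and $\bar\rho$, where the $W$ terms vanish, and use (7). We obtain
$$\sum_I{}^{\prime}\,\omega_I\big(\rho(I)^2+\bar\rho(I)^2\big)\le\sum_{j\in A}\lambda_{J_j}(\sigma_j)<m\cdot\frac{2e}{C}=\frac e4, \tag{8}$$
where the primed sum is over intervals contained in no $J_j$ with $j\in A$.

Let $j=\min A$, and let $I$ straddle $J_j$ on the left. Then $I$ occurs in the primed sum, and it meets no other interval indexed by $A$. Therefore
$$\rho(I)^2+\bar\rho(I)^2\ge\tfrac12\big(\rho(I)-\bar\rho(I)\big)^2=\tfrac12\big(|\sigma_j|(I)\big)^2.$$
These intervals contribute at least $e/4$ to the left side of (8), a contradiction. Hence every class has fewer than $m$ members.

**Step 2: At most $O(m^2\Lambda^2)$ disjoint intervals violate (5).**

Choose violating moves $\sigma_j$ on $J_j$ and $\sigma'_j$ on $J_j+M$. Both are nonzero, and $\kappa>0$. Classify the intervals by the powers of two $e,e'$ with
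$$e\le\|\sigma_j\|<2e,\qquad e'\le\|\sigma_j'\|<2e'.$$
There are $O(\Lambda^2)$ classes. Within a class, each of these moves has loss less than $4\kappa ee'/C=\kappa ee'/(2m)$.

Suppose that a class has $2m^2$ members, and number them $1,\dots,2m^2$. For $j\ne k$, a period of $J_j$ and a period of $J_k+M$ are within distance $M$ exactly when $j>k$. Consequently,
$$W(\sigma_j,\sigma'_k)=0,\qquad W(|\sigma_j|,|\sigma_k'|)=\mathbf 1[j>k]\,\|\sigma_j\|\,\|\sigma_k'\|\qquad(j\ne k). \tag{9}$$

Divide the indices into $m$ batches of $2m$ consecutive indices. In batch $b$, apply Lemma 1 to the $m$ moves $\sigma_j$ with $j$ odd. Let $A_b$ be the resulting set, and let $k_b=\min A_b+1$. This is an even index in the same batch.

Next apply Lemma 1 to $\sigma'_{k_1},\dots,\sigma'_{k_m}$, obtaining a set $A'$ and moves $\rho',\bar\rho'$. Choose $b$ with $k_b\in A'$. Let $\rho,\bar\rho$ and $\tau_j$ be the moves and signs obtained in batch $b$.

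The entries of $\rho-\bar\rho$ sum to zero, so $\sum_{j\in A_b}\tau_j\|\sigma_j\|=0$. By (9), for even $k$,
$$W(\rho-\bar\rho,|\sigma'_k|)=\|\sigma_k'\|\sum_{j\in A_b,\ j>k}\tau_j\|\sigma_j\|.$$
If $k$ belongs to another batch, the last sum is empty or complete, and so it vanishes. If $k=k_b$, only the term $j=k_b-1$ is missing. It follows that
$$\big|W(\rho-\bar\rho,\rho'-\bar\rho')\big|=\|\sigma_{k_b-1}\|\,\|\sigma'_{k_b}\|\ge ee'.$$
Exchanging $\rho'$ and $\bar\rho'$ if necessary, we may assume that the expression inside the absolute value is positive. Also $W(\rho+\bar\rho,\rho'+\bar\rho')=0$ by (9), since $A_b$ consists of odd indices and $A'$ of even ones. Adding these two relations gives
$$2W(\rho,\rho')+2W(\bar\rho,\bar\rho')\ge ee'. \tag{10}$$

Now add (3) for the balanced moves $\rho+\rho'$ and $\bar\rho+\bar\rho'$. Their $W$ terms are $2\kappa W(\rho,\rho')$ and $2\kappa W(\bar\rho,\bar\rho')$. Among the nonnegative interval terms, keep only those inside some $J_j$ with $j\in A_b$ or some $J_k+M$ with $k\in A'$. Applying (7) in both blocks gives
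$$2\kappa W(\rho,\rho')+2\kappa W(\bar\rho,\bar\rho')\le\sum_{j\in A_b}\lambda_{J_j}(\sigma_j)+\sum_{k\in A'}\lambda_{J_k+M}(\sigma'_k)<\kappa ee'.$$
This contradicts (10). Hence every class has fewer than $2m^2$ members.

**Step 3: The partition.**

A single period is stable, because its only balanced move is zero. Starting at the left end of the block, repeatedly take the longest interval all of whose subintervals are stable. By maximality, the union of any two consecutive parts contains an unstable interval. Pairing the parts and applying Steps 1 and 2 shows that there are $O(m^2\Lambda^2)=O(R^2\Lambda^4)$ parts. $\square$

## Appendix B: Proof of Proposition 3

**LEMMA 2 (Short corrections).** *For every move $\sigma$ on a cell $H$, there is a correction $\hat\sigma$ such that $r=\sigma-\hat\sigma$ satisfies $r(H)=0$ and $|r(P)|\le\varepsilon\,|\sigma|(P)$ for every prefix or suffix $P$ of $H$.*

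*Proof.* Classify the integers from $0$ to $N^2$ into $\{0\}$ and the ranges $[(1+\varepsilon)^j,(1+\varepsilon)^{j+1})$ for $j\ge0$. List the prefixes $P$ of $H$ in increasing order, starting with the empty one. Start a new group whenever $|\sigma|(P)$ or $|\sigma|(H\setminus P)$ changes class. Both quantities are monotone, so this happens at most $2+2\log_{1+\varepsilon}(N^2)$ times.

Define $\hat\sigma$ by its prefix sums $\hat\sigma(P)=\sigma(P_0)$, where $P_0$ is the first prefix in the group of $P$. This vector is a correction. Moreover,
$$|r(P)|\le|\sigma|(P\setminus P_0)\le\varepsilon\min\big\{|\sigma|(P),\,|\sigma|(H\setminus P)\big\}.$$
Taking $P=H$ gives $r(H)=0$. The bound for suffixes then follows from $r(H\setminus P)=-r(P)$. $\square$

For each cell $J$ of block $i$, let $\sigma_J'=(y'-x^*)|_J$, and let $r=z-x^*$. The vector $x^*|_J$ is feasible for (6). The objective of (6) at $y'|_J$, minus its value at $x^*|_J$, equals
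$$-\lambda_J(\sigma_J')+2\sum_{I\not\subseteq J}\omega_Ir(I)\sigma'_J(I)+2\kappa W(r,\sigma_J').$$
This difference is nonnegative. Also $\sigma_J'(I)=0$ if $I$ contains $J$ or misses it. Write $\Phi'=\Phi_i(y')$. Summing over the cells of block $i$ gives
$$\Phi'\le\Delta:=2\sum_J\ \sum_{I\text{ straddles }J}\omega_Ir(I)\sigma_J'(I)+2\kappa\sum_JW(r,\sigma'_J). \tag{11}$$
Note that $\Delta$ is an integer.

**Part 1.** If $z=0$, then $\|r\|\le N^2$. Since $\sum_J\|\sigma_J'\|\le N^2$, we get $\Delta\le2(\sum_I\omega_I+\kappa)N^4\le4N^6$.

**Part 2.** For each cell $H$ in block $i$ or a neighboring block, let $\sigma_H=(y-x^*)|_H$ and take $\hat\sigma_H$ from Lemma 2. Then $r|_H=\sigma_H-\hat\sigma_H$.

We first bound the first term of $\Delta$. An interval $I$ that straddles $J$ lies within these blocks and is contained in no cell. Cells contained in $I$ contribute zero to $r(I)$. At most two other cells meet $I$. Each of them is straddled by $I$ and meets it in a prefix or a suffix. Thus
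$$|r(I)|\le\varepsilon\sum_{H:\ I\text{ straddles }H}|\sigma_H|(I).$$
We apply $2vw\le v^2+w^2$ to each product, recalling that $I$ straddles at most two cells, and then use (4). The first term of $\Delta$ is at most
$$2\varepsilon\Big(\sum_JE_J(\sigma_J')+\sum_HE_H(\sigma_H)\Big)\le2\varepsilon C(\Phi'+3\Phi).$$

For the second term, observe that $\mathbf 1[|s-t|\le M]$ is constant on $H\times J$ unless $H=J\pm M$. Since $\sigma'_J$ sums to zero, only these two cells contribute to $W(r,\sigma_J')$. For such a cell and each $t\in J$, the periods of $H$ within distance $M$ of $t$ form a prefix or a suffix. Hence
$$|W(r|_H,\sigma_J')|\le\varepsilon\|\sigma_H\|\,\|\sigma_J'\|.$$
By (5), the second term of $\Delta$ is at most $2\varepsilon C(2\Phi'+2\Phi)$.

Since $2\varepsilon C=1/13$, we conclude that
$$\Phi'\le\Delta\le\frac{3\Phi'+5\Phi}{13}.$$
This gives $\Phi'\le\Phi/2$, and then $\Delta\le\Phi/2$. As $\Delta$ is an integer, $\Phi'\le\lfloor\Phi/2\rfloor$. $\square$

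## Appendix C: Proof of Theorem 2

Take $q^0=2$, $q^1=1$, $c_t=0$ and $M=T-1$, so that $x\in\{0,1\}^T$. Given nonnegative integer lags and any integers $v_t$, let $Z=\max_t|v_t|+\sum_k\beta_k$ and set
$$f_t(2)=Z,\qquad f_t(1)=2Z+v_t+2\sum_{k=1}^{T-t}\beta_k.$$
Demand is nonnegative under every plan. By (2), the profit is a constant plus
$$G(x)=\sum_tv_tx_t+\sum_{s<t}\beta_{t-s}x_sx_t .$$
We may therefore choose the linear coefficients $v_t$ freely.

**LEMMA 3 (Binding periods into runs).** *Fix disjoint intervals, called runs, no two of which are adjacent. By increasing $\beta_1$ and changing the $v_t$, one can ensure the following. If some union of runs has exactly $L$ periods, then the optimal plans under limit $L$ are the maximizers of the original $G$ among such unions. The new data are polynomially bounded in $T$ and the old data.*

*Proof.* Let $A=1+2(\sum_t|v_t|+T\sum_k\beta_k)$, so that $A>2\max_x|G(x)|$. For a period $t$ in a run, let $h_t$ be its number of neighbors in that run. For other periods, let $h_t=5$. Add to $G$ the function
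$$A\sum_tx_t+A\Big(2\sum_tx_tx_{t+1}-\sum_th_tx_t\Big).$$
In the parenthesis, each pair of neighbors within a run contributes $-(x_t-x_{t+1})^2$. Each promotion outside the runs contributes at most $4-5=-1$. The added function therefore equals $AL$ on unions of runs with $L$ periods, and is at most $AL-A$ on every other feasible plan. $\square$

Increasing $\beta_1$ preserves each part of Assumption 1.

For $n$ objects, we use the positions $\pi_i=2n^2i+i^2\le3n^3$, where $1\le i\le n$. For $i<j$, the difference $\pi_j-\pi_i$ determines $j-i$ and $j^2-i^2$, and hence determines the pair $(i,j)$.

### 1. Convex lags with a promotion limit

Take a graph with $\nu$ vertices and let $\ell=\lceil\sqrt\nu\rceil$. Divide the vertices into groups $0,\dots,\ell-1$, each of size at most $\ell$. An *option* is a group together with a proper 3-coloring of that group. We may assume that every group has an option. List the $n\le\ell3^\ell$ options in order of their groups. Two options from different groups are *compatible* if their union is a proper coloring.

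Let $B=\ell2^\ell$, $P=4B$ and $T=P(\pi_n+1)$. If option $i$ belongs to group $g$, give it the run $P\pi_i+\{1,\dots,B+2^g\}$. Set $L=\ell B+2^\ell-1$.

Fewer than $\ell$ runs have fewer than $\ell B$ periods, and more than $\ell$ runs have more than $L$ periods. A sum of $\ell$ powers of two equals $2^\ell-1$ only if the powers are distinct, because that number has $\ell$ ones in binary. Thus the unions of runs with $L$ periods are exactly those with one run from each group.

Distances within a run are less than $P/2$. Distances between runs $i<j$ differ from $P(\pi_j-\pi_i)$ by less than $P/2$. Therefore the largest distance between two given runs occurs for exactly one pair of periods in all the runs. Let $e_k=1$ if $k$ is this distance for a compatible pair, and $e_k=0$ otherwise. Define
$$\beta_k=(T-k)^2+e_k. \tag{12}$$
These lags satisfy Assumption 1. Their decrements are at least $2(T-k)-2\ge0$, and their second differences are at least $2-2=0$.

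For promotion dates $t_1<\dots<t_L$,
$$\sum_{j<j'}(T-t_{j'}+t_j)^2=\binom L2T^2-2T\sum_j(2j-L-1)t_j+L\sum_jt_j^2-\Big(\sum_jt_j\Big)^2. \tag{13}$$
When one run is chosen from each group, the rank $j(t)$ of a promoted period $t$ depends only on $t$. Indeed, the groups appear in order, and run lengths depend only on the group. For an integer parameter $\Pi$, give each period in a run the coefficient
$$v_t=2T\big(2j(t)-L-1\big)t-Lt^2+2\Pi t, \tag{14}$$
and give other periods the coefficient zero. On the unions under consideration,
$$G(x)=\binom L2T^2+\Pi^2-\Big(\sum_jt_j-\Pi\Big)^2+\#\{\text{compatible pairs chosen}\}.$$
The graph is therefore 3-colorable if and only if, for some $\Pi\in\{0,\dots,T^2\}$, the maximum of $G$ over these unions reaches $\binom L2T^2+\Pi^2+\binom\ell2$.

By Lemma 3, each of these tests is a POP instance of the required kind. Its horizon is $T=2^{O(\sqrt\nu)}$, and its data are polynomially bounded in $T$. An algorithm with running time $T^{o(\log T)}$ would decide 3-colorability in time $2^{o(\nu)}$, contradicting ETH. $\square$

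### 2. Fading lags with a promotion limit

We reduce from the NP-complete problem of deciding whether a graph on vertices $1,\dots,n$ has a clique of size $h$ (Garey and Johnson 1979). Let $\bar\pi=3n^3$, $B=4n^2\bar\pi^2$, $P=4B$ and $T=P(\bar\pi+1)$. Give vertex $i$ the run $P\pi_i+\{1,\dots,n_i\}$, where $n_i=B+\pi_i<P/2$.

Let $e(d)=1$ if $d=\pi_j-\pi_i$ for an edge $ij$ with $i<j$, and $e(d)=0$ otherwise. With $\Gamma=(\bar\pi+1)^2$, define
$$\beta_k=\Gamma-d^2+e(d),\qquad\text{where }d=\lfloor k/P+1/2\rfloor .$$
These lags are nonnegative and non-increasing. Two periods in one run have $d=0$, and periods in runs $i<j$ have $d=\pi_j-\pi_i$.

For $\Pi\in\{0,\dots,n\bar\pi\}$, set $L=hB+\Pi$. Since $n\bar\pi<B$, the runs of a vertex set $V$ have $L$ periods exactly when $|V|=h$ and $\sum_{i\in V}\pi_i=\Pi$. For such a set, with all sums taken over $V$,
$$\sum_{i<j}n_in_j(\pi_j-\pi_i)^2=L\sum_in_i\pi_i^2-\Big(B\Pi+\sum_i\pi_i^2\Big)^2 .$$
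Put the coefficient $(Ln_i-2B\Pi)\pi_i^2$ on the first period of run $i$, and zero on all other periods. Then
$$G(x)=\Gamma\binom L2+B^2\Pi^2+\Big(\sum_{i\in V}\pi_i^2\Big)^2+\sum_{ij\text{ an edge in }V}n_in_j .$$
The last two terms equal $B^2$ times the number of edges in $V$, plus a nonnegative remainder. The remainder is at most $n^2\bar\pi^4+3\binom n2B\bar\pi<B^2$. Every maximizer therefore has the largest possible number of edges among these sets.

Apply Lemma 3 and solve the POP for each $\Pi$. The graph has a clique of size $h$ if and only if one of the returned plans is the union of the runs of such a clique. The number of instances and all their data are polynomially bounded. $\square$

### 3. Convex lags with separation

We reduce from maximum cut in an unweighted graph on vertices $1,\dots,n$, which is NP-hard (Garey and Johnson 1979). Let $P=S+3$ and $T=P(\pi_n+1)$. Give vertex $i$ the two periods $P\pi_i$ and $P\pi_i+1$. The separation rule forbids promoting in both, and it allows every choice of one period per vertex. Such choices correspond to cuts.

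Use the lags (12), now with $e_k=1$ exactly when $k=P(\pi_j-\pi_i)\pm1$ for an edge $ij$ with $i<j$. Use the coefficients (14), with $n$ in place of $L$ and with $j(t)=i$ on the periods of vertex $i$. By (13), the value of a choice is a constant, plus the size of its cut, minus $(\sum_jt_j-\Pi)^2$.

Take $A>2\max_x|G(x)|$ as in the proof of Lemma 3. Add $A$ to the coefficients of the vertex periods and subtract $A$ from all others. Every optimal plan then chooses exactly one period per vertex and no other period. When $\Pi$ equals the sum of the dates of a maximum cut, every optimal plan is a maximum cut. Trying all $\Pi\in\{0,\dots,T^2\}$ completes the reduction. $\square$
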